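\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dto}{\xrightarrow{\rm d}}
\newcommand{\pto}{\xrightarrow{\rm p}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{\bf A short proof of the efficiency of surrogate-assisted EM in semi-supervised linear regression}
\author{Claude}
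\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate measurements allow unlabeled subjects to contribute to a regression whose outcome is seldom recorded. In a Gaussian model with surrogates generated before and after the outcome, Chen, Yan and Zhang (2026) showed that one EM update from the supervised fit is asymptotically normal and reaches the Cram\'er--Rao bound. We give a short proof of both statements under the same assumptions. The normal equations put the update in an exact form from which its expansion can be read off, for every ratio of the two sample sizes. One fourth-moment calculation then gives all the limiting covariance matrices. The leading term of the expansion is itself a score, so the finite-sample lower bound follows without an information matrix. The results on misclassified and omitted surrogates are brief consequences.
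\end{abstract}

\noindent\emph{Keywords:} Cram\'er--Rao bound; EM algorithm; Missing outcomes; Surrogate variables.

\section{Introduction}\label{sec:intro}

Clinical databases often hold covariates and auxiliary measurements for many patients, and the outcome $Y$ for only a few. \citet{CYZ} separate these auxiliary measurements, or surrogates, into those generated before $Y$ and those generated after it. They fit a Gaussian linear model by one EM update, called surrogate-assisted EM (SAEM). Their main theorem gives the limiting distributions of the estimators, and a companion theorem gives matching lower bounds. Their proof of the first expands the E-step in all the initial estimates, splits the imputation error into seven terms, and treats a negligible unlabeled sample separately. Their proof of the second computes and inverts an information matrix with $5\times5$ blocks. Two older lines of work suggest a shorter route.

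\emph{Factored likelihoods.} When only $Y$ can be missing, the Gaussian likelihood splits into a factor for the other variables and a factor for $Y$ given them. This yields the closed-form estimator of \citet{And}; see \citet[Chapter~7]{LR}. Regression with a partly missing regressor or response was studied further by \citet{GM}, \citet{Con} and \citet{Lit}, and with a surrogate outcome by \citet{McC}. The link to SAEM is that its E-step is an ordinary least-squares (OLS) prediction. \citet{CYZ} notice this when proving the invariance in their Theorem~4, but do not use it for their main theorem.

\emph{Augmented estimators.} A labeled-sample average can be improved by adding the difference between the full-sample and labeled-sample averages of a prediction. This is the form of the estimators of \citet{RRZ}, and a close relative underlies prediction-powered inference \citep{PPI}. For a mean, the normal equations make a regression plug-in estimator exactly of this form; \citet{vdL} give a recent account.

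For lower bounds, \citet{Stein} introduced the device of passing to a least favorable one-parameter family. Scores with missing data are conditional expectations of complete-data scores \citep{OW}.

We combine these ideas by working with the completed second-moment matrix instead of the model coefficients. Every SAEM estimator is a least-squares coefficient of this matrix, and the matrix is exactly an augmented estimator. The four target parameters are then handled by one argument, with no Jacobian of a reparametrization and no case distinction on the sample sizes. Theorems~\ref{thm:upper}--\ref{thm:theta} below are Theorems~1--4 of \citet{CYZ}; our contribution is the proof. It uses none of their lemmas, and its only outside inputs are the classical limit theorems and elementary facts about Gaussian vectors.

\section{Semi-supervised linear regression with two types of surrogates}\label{sec:setting}

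A subject has covariates $X\in\mathbb R^p$, pre-outcome surrogates $S_1\in\mathbb R^{d_1}$, an outcome $Y\in\mathbb R$ and post-outcome surrogates $S_2\in\mathbb R^{d_2}$. Using semicolons to stack columns, put
\[
\bar X_1=(X;S_1),\qquad \bar X_2=(\bar X_1;Y),\qquad Z=(\bar X_1;S_2),\qquad W=(Z;Y).
\]
Subjects are independent and identically distributed. We observe $W_i$ for $n$ labeled subjects $i\in\cI$ and $Z_i$ for $m\ge0$ unlabeled subjects $i\in\cJ$, and write $N=n+m$. The model is
\begin{equation}\label{eq:model}
S_1=\alpha^{*\top}X+\varepsilon_1,\qquad
Y=\beta^{*\top}\bar X_1+\varepsilon_2,\qquad
S_2=\gamma_{12}^{*\top}\bar X_1+\gamma_3^*Y+\varepsilon_3.
\end{equation}
Each error has mean zero and is orthogonal to the regressors in its equation. The error variances are $\Sigma_1$, $\sigma_2^2$ and $\Sigma_3$. Split $\beta^*=(\beta_1^*;\beta_2^*)$ according to $(X;S_1)$, and let $\gamma^*=(\gamma_{12}^*;\gamma_3^{*\top})$. The targets are $\alpha^*$, $\beta^*$, $\gamma^*$ and the coefficient $\theta^*=\beta_1^*+\alpha^*\beta_2^*$ in the regression of $Y$ on $X$ alone.

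We write $\Pn$ for the average over $\cI$ and $\PN$ for the average over $\cI\cup\cJ$. The operator $\vect$ stacks columns, and $\otimes$ is the Kronecker product. If a matrix $Q$ is indexed by the coordinates of $W$, then $Q_{AR}$ is its block for the sub-vectors $A$ and $R$. The unit vector in the $Y$ coordinate is $e$. Finally, $\Sigma_X=E(XX^\top)$ and $\Sigma_{X,k}=E(\bar X_k\bar X_k^\top)$ for $k=1,2$.

\section{Surrogate-Assisted EM Algorithm}\label{sec:algo}

\begin{assumption}[Joint Gaussianity]\label{ass:gauss}
$W$ is Gaussian, with a fixed nonsingular covariance matrix.
\end{assumption}

Each error in \eqref{eq:model} is then independent of its regressors. By successive conditioning, \eqref{eq:model} and Assumption~\ref{ass:gauss} together say exactly that $X$ is a nondegenerate Gaussian vector, of arbitrary mean, and that
\begin{equation}\label{eq:cond}
(S_1;Y;S_2)\mid X\sim\cN(\Pi^\top X,\Psi)\quad\text{for some matrix $\Pi$ and some $\Psi\succ0$.}
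\end{equation}
The following is Algorithm~1 of \citet{CYZ}, with the sums in its M-step collected into one matrix. All inverses in it exist almost surely once $n>p+d_1+d_2$.

\begin{algo}[SAEM]\label{alg}\leavevmode

\emph{Step} 1. Set $\wh\alpha=(\PN XX^\top)^{-1}\PN XS_1^\top$.

\emph{Step} 2. Fit the last two equations of \eqref{eq:model} by OLS on $\cI$, obtaining $\beta^{(0)}$, $\gamma_{12}^{(0)}$ and $\gamma_3^{(0)}$. Let $(\sigma_2^{(0)})^2$ and $\Sigma_3^{(0)}$ be the $\Pn$-second moments of the residuals.

\emph{Step} 3. Compute the E-step mean $\mu$, a function of $Z$, and the E-step variance $\wh s^{\,2}$:
\begin{gather*}
\mu=\beta^{(0)\top}\bar X_1+\wh c^{\,\top}\wh r,\qquad \wh s^{\,2}=(\sigma_2^{(0)})^2\bigl(1-\wh c^{\,\top}\gamma_3^{(0)}\bigr),\\
\wh r=S_2-\bigl(\gamma_{12}^{(0)\top}+\gamma_3^{(0)}\beta^{(0)\top}\bigr)\bar X_1,\qquad
\wh c=(\sigma_2^{(0)})^2\bigl\{\Sigma_3^{(0)}+(\sigma_2^{(0)})^2\gamma_3^{(0)}\gamma_3^{(0)\top}\bigr\}^{-1}\gamma_3^{(0)}.
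\end{gather*}

\emph{Step} 4. With $\wh W=(Z;\mu)$, form
\begin{equation}\label{eq:M}
\wh M=\frac1N\Bigl\{\sum_{i\in\cI}W_iW_i^\top+\sum_{i\in\cJ}\bigl(\wh W_i\wh W_i^\top+\wh s^{\,2}ee^\top\bigr)\Bigr\}.
\end{equation}

\emph{Output:} $\wh\alpha$, \ $\wh\beta=\wh M_{\bar X_1\bar X_1}^{-1}\wh M_{\bar X_1Y}$, \ $\wh\gamma=\wh M_{\bar X_2\bar X_2}^{-1}\wh M_{\bar X_2S_2}$ \ and \ $\wh\theta=\wh\beta_1+\wh\alpha\wh\beta_2$.
\end{algo}

\section{Theory}\label{sec:theory}

\subsection{Upper and lower bounds}

The law of $W$ is fixed, $n\to\infty$, and $m/N\to\tau\in[0,1]$. In particular, $m$ may stay bounded. Let
\[
\rho=\sigma_2^2\gamma_3^{*\top}\Sigma_3^{-1}\gamma_3^*,\qquad \kappa=\rho/(1+\rho)\in[0,1).
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:gauss}, the SAEM estimators have the following limits.

\smallskip
{\rm(i)} $\sqrt N\vect(\wh\alpha-\alpha^*)\dto\cN(0,V_\alpha)$, with $V_\alpha=\Sigma_1\otimes\Sigma_X^{-1}$.

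\smallskip
{\rm(ii)} $\sqrt n(\wh\beta-\beta^*)\dto\cN(0,V_\beta)$, with $V_\beta=\sigma_2^2(1-\kappa\tau)\Sigma_{X,1}^{-1}$. Hence $\sqrt n(\wh\beta_1-\beta_1^*)\dto\cN(0,V_{\beta_1})$, with $V_{\beta_1}=\sigma_2^2(1-\kappa\tau)(\Sigma_X^{-1}+\alpha^*\Sigma_1^{-1}\alpha^{*\top})$.

\smallskip
{\rm(iii)} $\sqrt n(\wh\theta-\theta^*)\dto\cN(0,V_\theta)$, with $V_\theta=\{\sigma_2^2(1-\kappa\tau)+(1-\tau)\beta_2^{*\top}\Sigma_1\beta_2^*\}\Sigma_X^{-1}$.

\smallskip
{\rm(iv)} $\sqrt n\bigl(\vect(\wh\gamma_{12}-\gamma_{12}^*);\,\wh\gamma_3-\gamma_3^*\bigr)\dto\cN(0,V_\gamma)$, with
\begin{align*}
V_\gamma&=\begin{bmatrix}V_{\gamma,2}+V_{\gamma,1}\otimes\beta^*\beta^{*\top}&-V_{\gamma,1}\otimes\beta^*\\-V_{\gamma,1}\otimes\beta^{*\top}&V_{\gamma,1}\end{bmatrix},\\
V_{\gamma,1}&=\frac{1-\kappa\tau}{\sigma_2^2}\Sigma_3-\tau\frac{1-\rho}{(1+\rho)^2}\gamma_3^*\gamma_3^{*\top},\\
V_{\gamma,2}&=\Bigl\{(1-\tau)\Sigma_3+\frac{\tau\sigma_2^2}{1+\rho}\gamma_3^*\gamma_3^{*\top}\Bigr\}\otimes\Sigma_{X,1}^{-1}.
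\end{align*}
\end{theorem}

The same matrices bound the covariance of unbiased estimators at finite sample sizes.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:gauss}, fix $n\ge1$ and $m\ge0$, and evaluate the matrices of Theorem~\ref{thm:upper} at $\tau=m/N$. If $T$ is an unbiased estimator of $\vect(\alpha^*)$, $\beta^*$, $\theta^*$ or $(\vect(\gamma_{12}^*);\gamma_3^*)$, then $\var(T)$ is at least $V_\alpha/N$, $V_\beta/n$, $V_\theta/n$ or $V_\gamma/n$, respectively, in the positive semidefinite order.
\end{theorem}

\begin{remark}[Why one update is enough]
Lemma~\ref{lem:exact} shows that
\[
\wh M=\Pn WW^\top+(\PN-\Pn)\wh W\wh W^\top .
\]
The initial estimates appear only in the second term, where they multiply a quantity that is already $O_p(n^{-1/2})$. Their errors therefore never need to be expanded, and consistency suffices. The proof of the lemma also shows that $\wh M$ has $Z$-block $\PN ZZ^\top$ and reproduces the labeled regression of $Y$ on $Z$. It is thus the estimator of \citet{And}, in its version without intercepts.
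\end{remark}

\subsection{Misclassified and omitted surrogates}

A selection scheme $\rm p$ assigns each surrogate to a group $S_1'$ treated as pre-outcome, to a group $S_2'$ treated as post-outcome, or to neither. Groups may be empty. Let $\wh\beta_1^{\rm p}$ and $\wh\theta^{\rm p}$ come from Algorithm~\ref{alg} run with these groups. Let $\sigma_2'^2$ and $\kappa'$ be the analogues of $\sigma_2^2$ and $\kappa$ for the population regressions of $(X,S_1',Y,S_2')$.

\begin{theorem}\label{thm:beta}
Let $\delta=E(S_1'S_1'^\top)^{-1}E(S_1'X^\top)$, $X_\perp=X-\delta^\top S_1'$ and $\Gamma=E(X_\perp X_\perp^\top)^{-1}$. Under Assumption~\ref{ass:gauss},
\[
\sqrt n(\wh\beta_1^{\rm p}-\beta_1^*-D^{\rm p})\dto\cN\bigl(0,\sigma_2'^2(1-\kappa'\tau)\Gamma\bigr),\qquad
D^{\rm p}=\Gamma\bigl\{E(X_\perp S_1^\top)\beta_2^*-\delta^\top E(S_1'\varepsilon_2)\bigr\}.
\]
\end{theorem}

\begin{theorem}\label{thm:theta}
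Let $\nu^2=\var(Y\mid X)$ and $\nu_{\rm p}^2=\var(Y\mid X,S_1',S_2')$. Under Assumption~\ref{ass:gauss}, $\sqrt n(\wh\theta^{\rm p}-\theta^*)\dto\cN(0,V_\theta^{\rm p})$, with $V_\theta^{\rm p}=\{(1-\tau)\nu^2+\tau\nu_{\rm p}^2\}\Sigma_X^{-1}$. Moreover:

{\rm(i)} if schemes $\rm p$ and $\rm q$ keep the same surrogates, then $\wh\theta^{\rm p}=\wh\theta^{\rm q}$ whenever both are defined;

{\rm(ii)} if $\rm q$ keeps every surrogate kept by $\rm p$, then $V_\theta^{\rm p}-V_\theta^{\rm q}=\tau(\nu_{\rm p}^2-\nu_{\rm q}^2)\Sigma_X^{-1}\succeq0$.
\end{theorem}

\section{Discussion}

The upper and lower bounds agree because one random vector, $L$ in \eqref{eq:L}, is both the leading term of the estimator and a score of the observed data. The lower bound perturbs only the conditional law \eqref{eq:cond}, so it holds even if the law of $X$ is known.

The exact form of $\wh M$ is algebraic and needs no distributional assumption. It does rely on the supervised initialization and on the coefficients being unrestricted, so penalized fits would need a further argument. The weighted estimator that \citet{CYZ} propose for non-Gaussian designs is not treated here.

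\section*{Supplementary material}

Section~\ref{sec:lemmas} proves two lemmas, and Section~\ref{sec:proofs} proves the four theorems.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\bf SUPPLEMENTARY MATERIAL\end{center}

\section{Auxiliary lemmas}\label{sec:lemmas}

Assumption~\ref{ass:gauss} is in force throughout. Let $b$ be the population coefficient in the regression of $Y$ on $Z$, and let $\wh b$ be its OLS estimate from $\cI$.

\begin{lemma}\label{lem:exact}
{\rm(a)} $Y=b^\top Z+s\eta$, where $s^2=\sigma_2^2(1-\kappa)$ and $\eta\sim\cN(0,1)$ is independent of $Z$.

{\rm(b)} $\mu=\wh b^\top Z$, and
\begin{equation}\label{eq:exact}
\wh M=\Pn WW^\top+(\PN-\Pn)\wh W\wh W^\top.
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $r=S_2-(\gamma_{12}^{*\top}+\gamma_3^*\beta^{*\top})\bar X_1=\gamma_3^*\varepsilon_2+\varepsilon_3$. The normal equations of \eqref{eq:model} give
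\[
E(\bar X_1r^\top)=0,\qquad E(r\varepsilon_2)=\sigma_2^2\gamma_3^*,\qquad E(rr^\top)=\Sigma_3+\sigma_2^2\gamma_3^*\gamma_3^{*\top}.
\]
Put $c=E(rr^\top)^{-1}E(r\varepsilon_2)$. Then $Y-\beta^{*\top}\bar X_1-c^\top r=\varepsilon_2-c^\top r$ is orthogonal to $\bar X_1$ and to $r$, hence to $Z$, and has mean square $\sigma_2^2(1-c^\top\gamma_3^*)$. It is centered and jointly Gaussian with $Z$, so it is independent of $Z$. Finally, $E(rr^\top)\Sigma_3^{-1}\gamma_3^*=(1+\rho)\gamma_3^*$, which gives $c^\top\gamma_3^*=\kappa$.

(b) The orthogonality and the mean square in (a) came from the normal equations alone. The initial estimates satisfy the same equations with $\Pn$ in place of $E$. Therefore
\[
\Pn Z(Y-\mu)=0,\qquad \Pn(Y-\mu)^2=\wh s^{\,2}.
\]
Since $\mu$ is linear in $Z$, the first relation gives $\mu=\wh b^\top Z$. Since $W=\wh W+(Y-\mu)e$, the two together give $\Pn WW^\top=\Pn\wh W\wh W^\top+\wh s^{\,2}ee^\top$. Inserting this in \eqref{eq:M} yields $\wh M=\PN\wh W\wh W^\top+\wh s^{\,2}ee^\top$. Subtracting the last two identities proves \eqref{eq:exact}.
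\end{proof}

Each target is the coefficient $B$ of a regression $R=B^\top A+\xi$ between sub-vectors of $W$, as listed below. In every row $A$ contains $X$, and $\xi$ is centered and independent of $A$. Set
\[
G=E(AA^\top),\qquad \Lambda=\var(\xi),\qquad u=G^{-1}E(A\eta),\qquad v=E(\xi\eta).
\]
The values of $u$ and $v$ follow from $E(Z\eta)=0$ and $E(Y\eta)=s$. For the last row, we also use the block inverse
\begin{equation}\label{eq:block}
\Sigma_{X,2}^{-1}=\diag(\Sigma_{X,1}^{-1},0)+ww^\top/\sigma_2^2,\qquad w=(-\beta^*;1).
\end{equation}

\begin{center}
\begin{tabular}{cccccccc}
\toprule
$B$&$R$&$A$&$\xi$&$G$&$\Lambda$&$u$&$v$\\
\midrule
$\alpha^*$&$S_1$&$X$&$\varepsilon_1$&$\Sigma_X$&$\Sigma_1$&$0$&$0$\\
$\beta^*$&$Y$&$\bar X_1$&$\varepsilon_2$&$\Sigma_{X,1}$&$\sigma_2^2$&$0$&$s$\\
$\theta^*$&$Y$&$X$&$\beta_2^{*\top}\varepsilon_1+\varepsilon_2$&$\Sigma_X$&$\beta_2^{*\top}\Sigma_1\beta_2^*+\sigma_2^2$&$0$&$s$\\
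$\gamma^*$&$S_2$&$\bar X_2$&$\varepsilon_3$&$\Sigma_{X,2}$&$\Sigma_3$&$sw/\sigma_2^2$&$-s\gamma_3^*$\\
\bottomrule
\end{tabular}
\end{center}

In every row the SAEM estimator is $\wh B=\wh M_{AA}^{-1}\wh M_{AR}$. For $\wh\theta$, this follows from the first $p$ normal equations of $\wh\beta$, namely $\wh M_{XX}\wh\beta_1+\wh M_{XS_1}\wh\beta_2=\wh M_{XY}$. Define
\begin{equation}\label{eq:L}
\phi=\vect(G^{-1}A\xi^\top)=\xi\otimes G^{-1}A,\qquad \wt\phi=E(\phi\mid Z),\qquad L=\PN\wt\phi+\Pn(\phi-\wt\phi).
\end{equation}

\begin{lemma}\label{lem:var}
$E(L)=0$ and $n\var(L)=V(m/N)$, where
\begin{equation}\label{eq:V}
V(\tau)=\{(1-\tau)\Lambda+\tau vv^\top\}\otimes G^{-1}+\tau(\Lambda-2vv^\top)\otimes uu^\top.
\end{equation}
\end{lemma}

\begin{proof}
By independence of $\xi$ and $A$, we have $E(\phi)=0$ and $\var(\phi)=\Lambda\otimes G^{-1}$. Since $\phi-\wt\phi$ is uncorrelated with functions of $Z$,
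\begin{equation}\label{eq:varL}
\var(L)=\frac{\var(\wt\phi)}N+\frac{\var(\phi-\wt\phi)}n=\frac1n\Bigl\{\Lambda\otimes G^{-1}-\frac mN\var(\wt\phi)\Bigr\}.
\end{equation}
Write $\xi=\wt\xi+v\eta$ and $G^{-1}A=\wt U+u\eta$, where $\wt\xi$ and $\wt U$ are linear in $Z$. Then $\wt\phi=\wt\xi\otimes\wt U+v\otimes u$, and
\[
E(\wt\xi)=0,\quad E(\wt\xi\wt\xi^\top)=\Lambda-vv^\top,\quad E(\wt U\wt U^\top)=G^{-1}-uu^\top,\quad E(\wt\xi\wt U^\top)=-vu^\top.
\]
For jointly Gaussian $g_1,\dots,g_4$ with $E(g_1)=0$, integration by parts in $g_1$ gives the formula of \citet{Iss}, whatever the other three means are:
\[
{\rm cov}(g_1g_2,g_3g_4)=E(g_1g_3)E(g_2g_4)+E(g_1g_4)E(g_2g_3).
\]
Applied to $\wt\xi_j,\wt U_k,\wt\xi_{j'},\wt U_{k'}$, it yields
\[
\var(\wt\phi)=(\Lambda-vv^\top)\otimes(G^{-1}-uu^\top)+vv^\top\otimes uu^\top.
\]
Substituting in \eqref{eq:varL} gives \eqref{eq:V}.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

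\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part (i) is the central limit theorem for OLS on $N$ complete observations: $\wh\alpha-\alpha^*=(\PN XX^\top)^{-1}\PN X\varepsilon_1^\top$, with $\varepsilon_1$ independent of $X$. We prove the other parts together.

\medskip\noindent\textbf{Step 1. Linearize $\wh B-B$.}
Let $H=(I;b^\top)$ and $\wh H=(I;\wh b^\top)$, so that $\wh W=\wh HZ$ and $\wh H\pto H$. Both $\PN ZZ^\top$ and $\Pn ZZ^\top$ are within $O_p(n^{-1/2})$ of $E(ZZ^\top)$, so their difference $\Delta$ is $O_p(n^{-1/2})$. The last term of \eqref{eq:exact} is therefore
\[
\wh H\Delta\wh H^\top=H\Delta H^\top+o_p(n^{-1/2}).
\]
Now $E(WW^\top\mid Z)=HZZ^\top H^\top+s^2ee^\top$, and $\PN-\Pn$ annihilates constants. Hence
\[
\wh M=\Pn WW^\top+(\PN-\Pn)E(WW^\top\mid Z)+o_p(n^{-1/2}).
\]
The fixed linear map $Q\mapsto\vect\{G^{-1}(Q_{AR}-Q_{AA}B)\}$ sends $WW^\top$ to $\phi$. Applying it to the last display gives
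\[
\vect\{G^{-1}\wh M_{AA}(\wh B-B)\}=L+o_p(n^{-1/2}).
\]
As $\wh M_{AA}\pto G$ and $L=O_p(n^{-1/2})$, it follows that $\vect(\wh B-B)=L+o_p(n^{-1/2})$.

\medskip\noindent\textbf{Step 2. Pass to the limit.}
We have
\[
\sqrt n\,L=\frac1{\sqrt n}\sum_{i\in\cI}\Bigl(\phi_i-\frac mN\wt\phi_i\Bigr)+\frac{\sqrt n}N\sum_{i\in\cJ}\wt\phi_i.
\]
The summands are independent and centered. Their fourth moments add up to $O(n^{-1}+mn^2/N^4)=O(n^{-1})$, and by Lemma~\ref{lem:var} their covariances add up to $V(m/N)\to V(\tau)$. The Lindeberg--Feller theorem gives $\sqrt n\vect(\wh B-B)\dto\cN(0,V(\tau))$, for every $\tau\in[0,1]$.

\medskip\noindent\textbf{Step 3. Evaluate $V(\tau)$.}
For $\beta^*$ and $\theta^*$ we have $u=0$, so
\begin{equation}\label{eq:scalar}
V(\tau)=\{(1-\tau)\Lambda+\tau s^2\}G^{-1}.
\end{equation}
With $s^2=\sigma_2^2(1-\kappa)$, this is $V_\beta$ and $V_\theta$, respectively. The upper left block of $\Sigma_{X,1}^{-1}$ is $\Sigma_X^{-1}+\alpha^*\Sigma_1^{-1}\alpha^{*\top}$, which gives $V_{\beta_1}$.

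For $\gamma^*$, put $K=(1-\tau)\Sigma_3+\tau s^2\gamma_3^*\gamma_3^{*\top}$. By \eqref{eq:block} and $uu^\top=(1-\kappa)ww^\top/\sigma_2^2$,
\[
V(\tau)=K\otimes\diag(\Sigma_{X,1}^{-1},0)+\frac{K+\tau(1-\kappa)(\Sigma_3-2s^2\gamma_3^*\gamma_3^{*\top})}{\sigma_2^2}\otimes ww^\top.
\]
Since $1-\kappa=1/(1+\rho)$, we have $K\otimes\Sigma_{X,1}^{-1}=V_{\gamma,2}$, and the fraction equals
\[
\frac{1-\kappa\tau}{\sigma_2^2}\Sigma_3-\tau(1-\kappa)(1-2\kappa)\gamma_3^*\gamma_3^{*\top}=V_{\gamma,1}.
\]
As $w=(-\beta^*;1)$, listing the coordinates of $\gamma_3^*$ last turns $V(\tau)$ into $V_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:var} and Step~3, the four claimed bounds equal $\var(L)$, up to the ordering of coordinates. For $\alpha^*$, note that $V(m/N)/n=V_\alpha/N$. So let $T$ be unbiased for $\vect(B)$, with finite covariance. We show that $\var(T)\succeq\var(L)$.

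Fix a vector $a$, and let
\[
h=a^\top\bigl\{\wt\phi/N+(\phi-\wt\phi)/n\bigr\}.
\]
This is a homogeneous quadratic form in $W$ plus a constant. Also $E(h\mid X)=0$, because $X$ is part of both $A$ and $Z$. Let $P_t$ have density $\exp(th)/E\{\exp(th)\mid X\}$ with respect to the true law of $W$. The law of $X$ is unchanged. For small $|t|$, completing the square shows that \eqref{eq:cond} still holds, with $\Pi$ and $\Psi$ depending smoothly on $t$. Thus $P_t$ belongs to the model. Write $B_t$ for its target and $E_t$ for its expectation.

At $t=0$, the score of a labeled subject is $h$, and that of an unlabeled subject is $E(h\mid Z)=a^\top\wt\phi/N$. The score of the whole sample is therefore $a^\top L$. Differentiate the identities $E_t\{A(R-B_t^\top A)^\top\}=0$ and $E_t(T)=\vect(B_t)$ at $t=0$. Using \eqref{eq:varL}, they give
\[
\frac{d}{dt}\vect(B_t)\Big|_{t=0}=E(\phi h)=\var(L)a,\qquad
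\frac{d}{dt}\vect(B_t)\Big|_{t=0}=E(TL^\top)a.
\]
Differentiation under the expectation is allowed. Indeed, if $x$ denotes the data, the $t$-derivative of the Gaussian likelihood ratio is at most $C(1+\|x\|^2)\exp(Ct_0\|x\|^2)$ in absolute value for $|t|\le t_0$, and this bound is square integrable when $t_0$ is small. Comparing the two derivatives, we obtain
\[
0\le\var\{a^\top(T-L)\}=a^\top\{\var(T)-\var(L)\}a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Property \eqref{eq:cond} survives deleting and reordering surrogates, so Theorem~\ref{thm:upper} applies to $(X,S_1',Y,S_2')$. Empty groups simply drop out of its proof. For the regressors $(X;S_1')$, the upper left block of the inverse second-moment matrix is $\Gamma$, which gives the covariance. The coefficient of $X$ in the regression of $Y$ on them is $\Gamma E(X_\perp Y)$. Substitute $Y=\beta_1^{*\top}X+\beta_2^{*\top}S_1+\varepsilon_2$, and use $E(X_\perp X^\top)=\Gamma^{-1}$ and $E(X\varepsilon_2)=0$. The result is $\beta_1^*+D^{\rm p}$.
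\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
Theorem~\ref{thm:upper} again applies under scheme $\rm p$. The target $\Sigma_X^{-1}E(XY)=\theta^*$ does not involve the scheme, and \eqref{eq:scalar} with $\Lambda=\nu^2$ and $s^2=\nu_{\rm p}^2$ is $V_\theta^{\rm p}$. By Lemma~\ref{lem:exact}(b), $\wh\theta^{\rm p}=(\PN XX^\top)^{-1}\PN X\mu$, where $\mu$ is the labeled OLS prediction of $Y$ from $X$ and the retained surrogates. This prediction does not depend on their order, which proves (i). Extra regressors cannot increase a residual variance, so $\nu_{\rm q}^2\le\nu_{\rm p}^2$, which proves (ii).
\end{proof}

\end{document}
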